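\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\oD}{\overline D}
\newcommand{\tD}{\widetilde D}
\newcommand{\uphi}{\underline\phi}
\newcommand{\utau}{\underline\tau}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\fl}{flow}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{Distributed Dictionary Learning under Minimal Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study dictionary learning over a time-varying directed network. The D$^2$L algorithm of Daneshmand, Scutari and Facchinei is known to have stationary limit points if the network is connected over windows of a fixed length and the step-sizes are square summable. We remove both requirements and strengthen the conclusion. The windows may be arbitrarily long, provided that the step-sizes used within each window have a small sum. Then the \emph{whole sequence} of iterates converges to a single stationary solution, at a rate governed by the \L ojasiewicz exponent, and every local dictionary travels a path of finite length. The step-sizes may differ among agents, and a version of the result covers the pure $\ell_1$ penalty. An example shows that the window condition is sharp. Finally, by exchanging one more scalar, the agents can enforce this condition without knowing when the network is connected. The resulting scheme converges whenever the total weight crossing each cut is infinite, and this condition is also necessary.
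\end{abstract}

\section{Introduction}
In Dictionary Learning (DL), a data matrix $S\in\mathbb R^{M\times N}$ is approximated by the product of a dictionary $D\in\mathbb R^{M\times K}$ and a sparse matrix of codes $X\in\mathbb R^{K\times N}$. We consider the formulation
\begin{equation}\tag{P1}\label{P1}
\min_{D\in\cD,\,X}\ \tfrac12\|S-DX\|^2+r(X),\qquad r(X)\triangleq\lambda\|X\|_{1,1}+\mu\|X\|^2 ,
\end{equation}
where $\|\cdot\|$ is the Frobenius norm, $\|X\|_{1,1}$ is the sum of the absolute entries of $X$, and $\cD$ is the set of matrices whose columns have norm at most $\alpha>0$. We take $\lambda>0$ and $\mu\ge0$. Thus $r$ is the elastic net if $\mu>0$, and the LASSO penalty if $\mu=0$.

For data spread over a network, Daneshmand, Scutari and Facchinei \cite{DSF} proposed D$^2$L, which combines alternating convex updates with the gradient tracking of \cite{NEXT}. Their theorem assumes $\mu>0$, doubly stochastic weights, a common square-summable step-size, and strong connectivity over consecutive windows of $B$ slots. It asserts consensus and stationarity of the limit points. The journal version \cite{D4L} covers column-stochastic weights and more general losses, and gives a sublinear rate for stationarity measures. It keeps the fixed window length, its conclusions concern subsequences, and it needs a strongly convex penalty or a compact constraint on the codes.

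Other work relaxes some of these limitations in other settings. Chen, Cao and Scutari \cite{CCS} prove whole-sequence convergence of gradient tracking under the Kurdyka--\L ojasiewicz property, on a static undirected graph and without private variables. Nonconvex analyses on time-varying graphs use windows of fixed length \cite{SS,DSGT}. Unbounded windows are understood for averaging \cite{TN,OPS}, and for dual methods with strongly convex costs \cite{WL}. The dual approach does not apply to \eqref{P1}, which is nonconvex. Indeed, we show that D$^2$L can fail on a network that becomes connected infinitely often.

Our contribution is to determine how much connectivity D$^2$L needs. Theorem~\ref{main} concerns the iteration of \cite{DSF,D4L} itself. It replaces the bound on the length of a window by a bound on the sum of the step-sizes in it, and it proves convergence of the whole sequence. Theorem~\ref{paced} gives one step-size rule that works under the weakest possible connectivity condition. Theorem~\ref{sharp} shows that neither the window condition nor the connectivity condition can be dropped.

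The main obstacle is that the codes are updated without damping. A long window contains arbitrarily many such updates, and each one perturbs the gradient tracker. We show that the tracker responds only to the largest displacement of the local gradients in the window, however many updates produce it.

Sec.~\ref{sec:prob} introduces the network model. Sec.~\ref{sec:alg} presents the algorithm and its convergence, Sec.~\ref{sec:sharp} treats sharpness, and Sec.~\ref{sec:concl} concludes. The convergence proofs are in the Appendix.

\section{Problem Description}\label{sec:prob}
There are $I\ge2$ agents. Agent $i$ holds a block $S_i$ of columns of $S$ and the matching block $X_i$ of $X$. With $f_i(D,X_i)\triangleq\frac12\|S_i-DX_i\|^2$, Problem \eqref{P1} becomes
\begin{equation}\tag{P2}\label{P2}
\min_{D,X}\ \Psi(D,X)\triangleq F(D,X)+r(X)+\iota_{\cD}(D),\qquad F(D,X)\triangleq\sum_{i=1}^If_i(D,X_i),
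\end{equation}
where $\iota_\cD$ is the indicator function of $\cD$. A point $Z=(D,X)$ is \emph{stationary} if $0\in\partial\Psi(Z)=\nabla F(Z)+N_\cD(D)\times\partial r(X)$, where $N_\cD$ is the normal cone. We measure stationarity by
\[
\Delta(Z)\triangleq\|Z-\operatorname{prox}_{r+\iota_\cD}(Z-\nabla F(Z))\|.
\]
This function is locally Lipschitz, vanishes exactly at the stationary points, and satisfies $\Delta(Z)\le\dist(0,\partial\Psi(Z))$.

\smallskip\noindent\textbf{Network Topology.} In slot $\nu=0,1,\dots$, agent $i$ applies a weight $w_{ij}^\nu\ge0$ to the message of agent $j$. The weight is zero if there is no link from $j$ to $i$. A \emph{cut} is a nonempty proper subset $\cA$ of the agents, and its flow is
\[
\fl^\nu(\cA)\triangleq\sum_{i\in\cA,\,j\notin\cA}(w_{ij}^\nu+w_{ji}^\nu).
\]
We use the infinite flow condition of Touri and Nedi\'c \cite{TN}.

\smallskip\noindent\textbf{Assumption A (on the connectivity).} \emph{$\sum_\nu\fl^\nu(\cA)=\infty$ for every cut $\cA$.}

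\smallskip
Given $\eta>0$ and integers $0=t_0<t_1<\cdots$, we call the intervals $J_k=\{t_k,\dots,t_{k+1}-1\}$ \emph{$\eta$-windows} if $\sum_{\nu\in J_k}\fl^\nu(\cA)\ge\eta$ for all $k$ and all cuts $\cA$. Such windows exist if and only if Assumption A holds. Their lengths are unrestricted, and the agents do not know them.

\section{Algorithmic Design}\label{sec:alg}
We recall D$^2$L in the push-sum form of \cite{D4L}, allowing each agent its own step-size. Agent $i$ stores a dictionary $D_i^\nu$, its codes $X_i^\nu$, a tracker $\Theta_i^\nu$ and a scalar $\phi_i^\nu$. Write $g_i^\nu\triangleq\nabla_Df_i(D_i^\nu,X_i^\nu)$.

\smallskip\noindent\textbf{Step 1: Local Optimization.} Agent $i$ computes
\begin{align}
\tD_i^\nu&=\argmin_{D\in\cD}\ \ip{I\Theta_i^\nu}{D-D_i^\nu}+\tfrac{\sigma_D}2\|(D-D_i^\nu)X_i^\nu\|^2+\tfrac{\tau_{D,i}^\nu}2\|D-D_i^\nu\|^2,\label{Dsub}\\
U_i^\nu&=D_i^\nu+\gamma_i^\nu(\tD_i^\nu-D_i^\nu),\label{U}\\
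X_i^{\nu+1}&=\argmin_{X}\ \ip{\nabla_Xf_i(U_i^\nu,X_i^\nu)}{X-X_i^\nu}+\tfrac{\sigma_X}2\|U_i^\nu(X-X_i^\nu)\|^2+\tfrac{\tau_{X,i}^\nu}2\|X-X_i^\nu\|^2+r(X).\label{Xsub}
\end{align}
Here $\sigma_D,\sigma_X\in\{0,1\}$. The value $1$ gives the exact surrogates of \cite{DSF}, and $0$ gives the linearized ones. We also allow an agent to skip \eqref{Xsub} and keep $X_i^{\nu+1}=X_i^\nu$.

\smallskip\noindent\textbf{Step 2: Consensus.} With $W^\nu=(w_{ij}^\nu)$, set $\phi^{\nu+1}=W^\nu\phi^\nu$ and $P_{ij}^\nu\triangleq w_{ij}^\nu\phi_j^\nu/\phi_i^{\nu+1}$. Then
\begin{equation}\label{mix}
D_i^{\nu+1}=\sum_jP_{ij}^\nu U_j^\nu,\qquad
\Theta_i^{\nu+1}=\sum_jP_{ij}^\nu\Theta_j^\nu+\frac{g_i^{\nu+1}-g_i^\nu}{\phi_i^{\nu+1}} .
\end{equation}

\noindent\textbf{Assumption B (on the weights).} \emph{Each $W^\nu$ is column stochastic, and there are $\vartheta,\uphi\in(0,1]$ such that $w_{ii}^\nu\ge\vartheta$ and $\phi_i^\nu\ge\uphi$ for all $i,\nu$.}

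\smallskip
For doubly stochastic weights, $\phi^\nu\equiv\one$ and \eqref{mix} is the update of \cite{DSF}. The bound on $\phi^\nu$ also holds in the setting of \cite{D4L}, that is, for $B$-strongly connected graphs with nonzero weights bounded away from zero \cite{NO,SS}. We impose no lower bound on the off-diagonal weights.

\smallskip\noindent\fbox{\parbox{0.97\linewidth}{\textbf{Algorithm 1 (D$^2$L).} Initialize $D_i^0\in\cD$, $X_i^0=0$, $\Theta_i^0=g_i^0=0$ and $\phi_i^0=1$. For $\nu=0,1,\dots$:\\
\texttt{S1.} Each agent performs the local updates \eqref{Dsub}--\eqref{Xsub}.\\
\texttt{S2.} Each agent communicates once, and updates $\phi_i$, $D_i$ and $\Theta_i$ as in Step 2.}}

\subsection{Convergence of Algorithm 1}
Fix $\eta$-windows $J_k$, and define
\[
\Gamma_k\triangleq\sum_{\nu\in J_k}\sum_i\gamma_i^\nu,\qquad T_\nu\triangleq\sum_{s<\nu}\sum_i\gamma_i^s,\qquad \oD^\nu\triangleq\frac1I\sum_i\phi_i^\nu D_i^\nu .
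\]

\noindent\textbf{Assumption C (on the free parameters).}
\begin{itemize}
\item[(C1)] $\gamma_i^\nu\in[0,1]$ and $T_\nu\to\infty$.
\item[(C2)] $\tau_{D,i}^\nu,\tau_{X,i}^\nu\in[\utau,\bar\tau]\subset(0,\infty)$ and $\tau_{X,i}^\nu\ge\sigma_{\max}(U_i^\nu)^2$.
\item[(C3)] In each window, each agent performs \eqref{Xsub} at least once. If $\mu=0$, it does so at most $\bar n$ times.
\end{itemize}
The parameters may depend on the past iterates in any way.

\begin{theorem}\label{main}
Let Assumptions A--C hold. There are $\bar\Gamma\in(0,1]$ and $C>0$, depending only on the instance of \eqref{P2} and on $\vartheta,\uphi,\eta,\utau,\bar\tau$ (and $\bar n$ if $\mu=0$), with the following property. If $\Gamma_k\le\bar\Gamma$ for all large $k$, in particular if $\Gamma_k\to0$, then:
\begin{itemize}
\item[(i)] $\sum_\nu\|D_i^{\nu+1}-D_i^\nu\|<\infty$ for every $i$, and all $D_i^\nu$ converge to the same $D^\infty$. The codes are bounded, and they have a limit point $X^\infty$ such that $(D^\infty,X^\infty)$ is stationary.
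\item[(ii)] If $\mu>0$, or if $\liminf_k\Gamma_k>0$, then $X^\nu\to X^\infty$.
\item[(iii)] With $\theta\in[\frac12,1)$ the \L ojasiewicz exponent of $\Psi$ in \eqref{loj} below, and some $c'>0$,
\[
\max_i\|D_i^\nu-D^\infty\|=\begin{cases}O(e^{-c'T_\nu}),&\theta=\frac12,\\ O\big(T_\nu^{-(1-\theta)/(2\theta-1)}\big),&\theta>\frac12.\end{cases}
\]
In both cases of (ii), $\|X^\nu-X^\infty\|$ obeys the same bound.
\item[(iv)] If $\Gamma_k\le\bar\Gamma$ for all $k$, then whenever $T_{t_k}>0$,
\[
\min_{j<k}\Big(\Delta(\oD^{t_j},X^{t_j})^2+\max_i\|D_i^{t_j}-\oD^{t_j}\|^2\Big)\le C/T_{t_k}.
\]
\end{itemize}
\end{theorem}

Under the hypotheses of \cite[Theorem 1]{DSF}, we may take $t_k=kB$ and $\eta=\vartheta$, and then $\Gamma_k\to0$. Thus Theorem~\ref{main} contains that result and upgrades it to convergence of the whole sequence.

\subsection{Self-paced step-sizes}
The agents can keep $\Gamma_k$ small without knowing the windows. Fix a sequence $a_m\in(0,1]$. Each agent keeps a counter $m_i$ and a scalar $y_i$, both initially zero. In slot $\nu$,
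\begin{equation}\label{rule}
\text{agent $1$ is \emph{active} iff }y_1^\nu\le m_1^\nu+I,\qquad \text{agent $i\ne1$ is \emph{active} iff }y_i^\nu\ge m_i^\nu .
\end{equation}
An active agent uses $\gamma_i^\nu=a_{m_i^\nu}$, performs \eqref{Xsub}, and increases $m_i$ by one. An idle agent uses $\gamma_i^\nu=0$ and skips \eqref{Xsub}. All agents perform Step 2, together with
\begin{equation}\label{probe}
y^{\nu+1}=P^\nu\big(y^\nu+\chi^\nu(I/\phi_1^\nu)\,\mathbf e_1\big),
\end{equation}
where $\chi^\nu=1$ if agent $1$ is active and $\chi^\nu=0$ otherwise. In words, agent $1$ injects mass whenever it moves, and it pauses when too much of that mass remains nearby. The other agents read their own pace from $y_i$.

\begin{theorem}\label{paced}
Let Assumptions A, B and (C2) hold, and use \eqref{rule}--\eqref{probe}. There is $\bar a>0$, depending only on the instance and on $\vartheta,\uphi,\utau,\bar\tau$, with the following property. If $\sum_ma_m=\infty$ and $\limsup_ma_m<\bar a$, then conclusions (i) and (iii) of Theorem~\ref{main} hold. Moreover, $X^\nu\to X^\infty$ if $\mu>0$ or $\inf_ma_m>0$.

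For any family of $\eta$-windows, agent $1$ is active at least $\lfloor k/j_0\rfloor$ times in the first $k$ windows, where $j_0$ depends only on $I,\vartheta,\uphi,\eta$.
\end{theorem}

\subsection{Discussion}
\noindent\textbf{Convergence:} Consider the unmodified algorithm with $\mu>0$ and $\gamma_i^\nu=(\nu+1)^{-p}$, $0<p\le1$. Theorem~\ref{main} allows windows of length $t_{k+1}-t_k=o(t_k^p)$, whereas \cite{DSF,D4L} require a bounded length. On $B$-strongly connected networks it allows a constant step-size of order $1/B$. In that case the whole sequence also converges for $\mu=0$, which is outside the assumptions of \cite{DSF,D4L}. Some agents may even use $\gamma_i^\nu\equiv0$.

\smallskip\noindent\textbf{Tuning of free parameters:} The choice $a_m=1/(m+1)$ in Theorem~\ref{paced} requires no tuning. A constant $a_m\equiv a<\bar a$ makes $T_\nu$ grow at least linearly in the number of elapsed windows, and $\bar a$ does not depend on how often the network is connected.

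\smallskip\noindent\textbf{Origin of the techniques:} Window-based Lyapunov functions for tracking appear in \cite{SS,DSGT}. The finite-length argument follows \cite{AB,BST}, and \cite{CCS} used it for tracking. Contraction over a window at a rate independent of its length is known for doubly stochastic averaging \cite{NOOT,TN}. Bounds on the total motion of averaging systems that are uniform in the switching go back to \cite{Ch,HT}. Lemma~\ref{gini} is a bound of this kind, and we apply it backward in time to control the tracker. Rule \eqref{rule} plays the role of a synchronizer \cite{Aw}, but it uses only linear mixing.

\smallskip\noindent\textbf{Limitations:} We do not compute $\theta$ or optimize $\bar\Gamma$. Theorem~\ref{paced} needs a designated agent. For $\mu=0$ and vanishing step-sizes, we do not prove convergence of the codes. Column-stochastic sequences with $\inf_{i,\nu}\phi_i^\nu=0$ are not covered.

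\section{Sharpness of the Conditions}\label{sec:sharp}
\begin{theorem}\label{sharp}
(a) Let $\gamma_i^\nu=\gamma^\nu\in[0,1]$, where $\gamma^\nu\to0$ and $\sum_\nu\gamma^\nu=\infty$, and let $\Gamma>0$. There are a two-agent instance with $\mu>0$, doubly stochastic weights and $1$-windows such that Assumptions A--C hold and $\Gamma_k\to\Gamma$, but D$^2$L does not reach consensus and $(\oD^\nu,X^\nu)$ has a nonstationary limit point.

(b) Let Assumption B hold and Assumption A fail. Then there are data and initial dictionaries for which Algorithm~1, started in any sufficiently late slot, does not reach consensus for any choice of step-sizes.
\end{theorem}

By (a), no positive threshold in Theorem~\ref{main} works for all instances. In particular, $o(t_k^p)$ above cannot be replaced by $\epsilon t_k^p$ for any $\epsilon>0$, and no prescribed step-size sequence allowed in \cite{DSF} works on all networks with infinite flow.

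Assumptions A and B survive a change of the starting slot $s$, with $\uphi/I$ in place of $\uphi$, because $\phi^s\le I\one$. Hence (b) and Theorem~\ref{paced} give an equivalence. \emph{Under Assumption B and (C2), and for $\mu>0$, self-paced D$^2$L with $a_m=1/(m+1)$ converges to a common stationary solution for all data, initial points and starting slots if and only if Assumption A holds.}

\begin{IEEEproof}[Proof of (a)]
Let $b=(1-e^{-\Gamma/2})/5$. Take $M=K=1$, $S_1=S_2=1$, $\alpha=\mu=1$, $\lambda=b/2$, $\sigma_D=\sigma_X=1$, $\tau_X=1$, $\tau_D=b/4$ and $D_1^0=-D_2^0=1$. The codes are updated in every slot. The matrix $W^\nu$ equals $\frac12\one\one^T$ in certain \emph{meeting} slots, and it is the identity otherwise.

By symmetry, the variables of agent $2$ are the negatives of those of agent $1$. We write the latter as $d,\tilde d,u,x,g,\Theta$. With $\mathcal T_\lambda$ denoting soft thresholding and $\Pi$ the projection onto $[-1,1]$,
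\[
g=-x(1-dx),\qquad \tilde d=\Pi\Big(d-\frac{2\Theta}{x^2+b/4}\Big),\qquad x^{\nu+1}=\frac{\mathcal T_\lambda(u^\nu+x^\nu)}{(u^\nu)^2+3}.
\]
Hence $|x^\nu|\le\frac12$ and $1-d^\nu x^\nu\in[\frac12,\frac32]$ for all $\nu$. The positive parts satisfy $x_+^{\nu+1}\le(u_+^\nu+x_+^\nu)/3$.

Fix $n$ with $3^{-n}\le b/8$. Place the first meeting in a slot $t\ge1$ so late that $2n\gamma^\nu\le b/8$ for all $\nu\ge t$. Until then $\Theta=g\le0$ and $d=1$, so $x^t\ge(1-\lambda)/4\ge b$.

Now suppose that a meeting occurs in slot $t$ and that $x^t\ge b$. Then $d^{t+1}=0$, and up to the next meeting
\[
\Theta^\nu=g^\nu-g^t\ge g^\nu+b/2 .
\]
If $x^\nu\le b/8$, this gives $\Theta^\nu\ge(x^\nu)^2+b/4$, and therefore $\tilde d^\nu=-1$. Indeed, $g^\nu\ge(x^\nu)^2$ when $x^\nu<0$, while $g^\nu\ge-\frac32x^\nu\ge(x^\nu)^2-b/4$ when $0\le x^\nu\le b/8$.

Let $s=t+1+n$. Place the next meeting in the first slot $t'>s$ with $\sum_{\nu=s}^{t'-1}\gamma^\nu\ge\Gamma/2$. For $t<\nu<s$ we have $|u^\nu|\le b/8$. Thus $d^s\le b/8$ and $x^s\le3^{-n}/2+b/16\le b/8$. By induction, for $s\le\nu<t'$,
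\[
\tilde d^\nu=-1,\qquad 1+d^{\nu+1}=(1-\gamma^\nu)(1+d^\nu),\qquad x^{\nu+1}\le b/8 .
\]
It follows that $u^{t'-1}=d^{t'}\le(1+b/8)e^{-\Gamma/2}-1\le b/8-5b$, and so $x^{t'}\le-(5b-b/4-\lambda)/4\le-b$.

The argument now repeats with the two agents exchanged. At every meeting, $|D_1-D_2|\ge9b$, $\oD=0$ and $|x|\ge b$. The only stationary point with $D=0$ has $X=0$, so both conclusions follow. Finally, let each window end with a meeting. Each window has flow $1$, and $\Gamma_k\to\Gamma$ because $\gamma^\nu\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (b)]
Choose a cut $\cA$ and a starting slot $s$ with $I\sum_{\nu\ge s}\fl^\nu(\cA)\le\frac14$. Take $S=0$ and a nonzero $E\in\cD$. Start from $D_i=E$ for $i\in\cA$, and from $D_i=0$ otherwise. Then $X$ and $\Theta$ remain zero and $\tD_i=D_i$, so $D_i^\nu=z_i^\nu E$ with $z_i^\nu\in[0,1]$.

The vectors $(\phi_i)$, $(\phi_iz_i)$ and $(\phi_i(1-z_i))$ evolve by multiplication by $W^\nu$, and their entries lie in $[0,I]$. Hence their sums over either side of the cut change by at most $\frac14$ in total. The $\phi$-weighted mean of $z$ therefore stays at least $\frac23$ on $\cA$ and at most $\frac13$ on its complement.
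\end{IEEEproof}

\section{Conclusions}\label{sec:concl}
For elastic-net DL, the convergence of D$^2$L depends on the sum of the step-sizes in a connectivity window rather than on the length of the window. When this sum is small, the whole sequence converges to one stationary solution. One additional scalar lets the agents keep the sum small on every network with infinite flow and weights satisfying Assumption B.

\appendices
\section{Averaging over Long Windows}
For a tuple $z=(z_1,\dots,z_I)$ in a normed space and a nonnegative vector $\beta$, define the seminorms
\[
[z]_\beta\triangleq\tfrac12\sum_{i,j}\beta_i\beta_j\|z_i-z_j\|,\qquad [z]_\nu\triangleq[z]_{\phi^\nu},\qquad \diam z\triangleq\max_{i,j}\|z_i-z_j\|.
\]
Since $\sum_i\phi_i^\nu=I$, we have $\uphi^2\diam z\le[z]_\nu\le\frac{I^2}2\diam z$. Put $\kappa\triangleq\vartheta\uphi^2$ and $P^{t:s}\triangleq P^{t-1}\cdots P^s$, with $P^{s:s}$ the identity. Define $W^{t:s}$ in the same way.

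\begin{lemma}\label{gini}
Let $Q$ be row stochastic, and let $\beta,\beta'\ge0$ satisfy $Q^T\beta'=\beta$ and $(\beta_i')^2Q_{ii}\ge\kappa$ for all $i$. Then
\[
[z]_\beta-[Qz]_{\beta'}\ \ge\ \kappa\sum_{i,j}Q_{ij}\|z_i-z_j\|\ \ge\ \kappa\sum_i\|(Qz)_i-z_i\| .
\]
\end{lemma}
\begin{IEEEproof}
Since $(Qz)_i-(Qz)_j=\sum_{a,b}Q_{ia}Q_{jb}(z_a-z_b)$,
\[
[Qz]_{\beta'}\le\tfrac12\sum_{i\ne j}\beta_i'\beta_j'\sum_{a,b}Q_{ia}Q_{jb}\|z_a-z_b\|
=[z]_\beta-\tfrac12\sum_i(\beta_i')^2\sum_{a,b}Q_{ia}Q_{ib}\|z_a-z_b\| .
\]
In the last sum, keep only the terms with $a=i$ or $b=i$. This gives the first inequality. The second is the triangle inequality.
\end{IEEEproof}

Under Assumption B, the lemma applies to both
\[
(Q,\beta,\beta')=(P^\nu,\phi^\nu,\phi^{\nu+1})\qquad\text{and}\qquad(Q,\beta,\beta')=((W^\nu)^T,\phi^{\nu+1},\phi^\nu).
\]

\begin{lemma}\label{net}
Let Assumption B hold.

(a) There is $q\in(0,1)$, depending only on $I,\vartheta,\uphi,\eta$, such that $[P^{t:s}z]_t\le q[z]_s$ for every $\eta$-window $\{s,\dots,t-1\}$.

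(b) For all $s\le t$, whatever the connectivity,
\[
\max_i\|\Theta_i^t-(P^{t:s}\Theta^s)_i\|\le\uphi^{-1}(1+I^2/\kappa)\max_{j,\ s\le\nu\le t}\|g_j^\nu-g_j^s\| .
\]
\end{lemma}
\begin{IEEEproof}
(a) We may assume $\diam z>0$. Let $z^\nu=P^{\nu:s}z$ and $E=\sum_{\nu=s}^{t-1}\sum_{i,j}P_{ij}^\nu\|z_i^\nu-z_j^\nu\|$. Lemma~\ref{gini} gives $[z^t]_t\le[z]_s-\kappa E$. Also, $\sum_i\|z_i^\nu-z_i\|\le E$ for $s\le\nu\le t$.

The graph joining $i$ and $j$ whenever $\|z_i-z_j\|<(\diam z)/I$ is disconnected. Let $\cA$ be one of its components. Across this cut, $\|z_i^\nu-z_j^\nu\|\ge(\diam z)/I-E$ throughout the window. Since $P_{ij}^\nu\ge w_{ij}^\nu\uphi/I$, we obtain $E\ge\eta'((\diam z)/I-E)$ with $\eta'=\eta\uphi/I$. Thus we can take $q=1-2\kappa\eta'/((1+\eta')I^3)$.

(b) Put $\xi^\nu=g^\nu-g^s$, so that $\xi^s=0$. Multiply the second recursion in \eqref{mix} by $\phi_i^{\nu+1}$, unroll it, and sum by parts:
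\[
\phi_i^t\big(\Theta_i^t-(P^{t:s}\Theta^s)_i\big)=\sum_{\nu=s}^{t-1}\big(W^{t:\nu+1}(\xi^{\nu+1}-\xi^\nu)\big)_i
=\xi_i^t+\sum_{\nu=s}^{t-1}\big((W^{t:\nu}-W^{t:\nu+1})\xi^\nu\big)_i .
\]
Let $v^\nu$ be the transpose of row $i$ of $W^{t:\nu}$. Then $v^t=\mathbf e_i$ and $v^\nu=(W^\nu)^Tv^{\nu+1}$. Lemma~\ref{gini} gives $\kappa\|v^\nu-v^{\nu+1}\|_1\le[v^{\nu+1}]_{\nu+1}-[v^\nu]_\nu$. Hence $\sum_\nu\|v^\nu-v^{\nu+1}\|_1\le[\mathbf e_i]_t/\kappa\le I^2/\kappa$, and the claim follows.
\end{IEEEproof}

\section{Proof of Theorem~\ref{main}}
The positive constants $c,C$ may change from line to line, and they depend only on the quantities listed in the theorem. The constants $c',C'$ may also depend on the trajectory.

\subsection*{Step 1: Boundedness}
All dictionaries remain in $\cD$, because $P^\nu$ is row stochastic. Let $\hat h$ be the objective of \eqref{Xsub} plus the constant $f_i(U_i^\nu,X_i^\nu)$, and write $\tau=\tau_{X,i}^\nu$. The function $\hat h$ is $\tau$-strongly convex. By (C2), $\hat h\ge f_i(U_i^\nu,\cdot)+r\ge\lambda\|\cdot\|$. By convexity of $f_i(U_i^\nu,\cdot)$, $\hat h(0)\le\frac12\|S_i\|^2+\frac\tau2\|X_i^\nu\|^2$. Comparing the minimizer with $0$ gives
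\[
\lambda\|X_i^{\nu+1}\|+\tfrac\tau2\|X_i^{\nu+1}\|^2\le\tfrac12\|S_i\|^2+\tfrac\tau2\|X_i^\nu\|^2 .
\]
By induction, $\|X_i^\nu\|\le\|S_i\|^2/(2\lambda)$. Let $\cK$ be the product of $\cD$ and these balls. It is compact and convex, and all $\nabla f_i$ are $C$-Lipschitz on it.

\subsection*{Step 2: Errors within a window}
Let $d_i^\nu=\tD_i^\nu-D_i^\nu$ and $p_i^\nu=-\ip{I\Theta_i^\nu}{d_i^\nu}$. The optimality condition of \eqref{Dsub} is
\begin{equation}\label{opt}
-I\Theta_i^\nu-\tau_{D,i}^\nu d_i^\nu-\sigma_Dd_i^\nu X_i^\nu(X_i^\nu)^T\in N_\cD(\tD_i^\nu).
\end{equation}
Testing it with $D_i^\nu$ gives $p_i^\nu\ge\utau\|d_i^\nu\|^2$. Column stochasticity and \eqref{mix} give
\begin{equation}\label{mean}
\oD^{\nu+1}=\oD^\nu+\frac1I\sum_i\phi_i^\nu\gamma_i^\nu d_i^\nu,\qquad \sum_i\phi_i^\nu\Theta_i^\nu=\sum_ig_i^\nu .
\end{equation}
Fix $k$, and write $s=t_k$ and $t=t_{k+1}$. Let $\Psi_k=\Psi(\oD^s,X^s)$ and $G_k=\nabla_DF(\oD^s,X^s)$. We measure disagreement by
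\[
\delta_k=[D^s]_s,\qquad e_k=[\Theta^s]_s,\qquad h_k=\big[(\ip{G_k}{D_i^s})_i\big]_s ,
\]
and progress by
\[
x_k=\max_{s\le\nu\le t}\|X^\nu-X^s\|,\qquad \ell_k=\sum_{\nu\in J_k}\sum_i\gamma_i^\nu\|d_i^\nu\|,\qquad \pi_k=\sum_{\nu\in J_k}\sum_i\gamma_i^\nu p_i^\nu .
\]
Set $\rho_k=\delta_k+\ell_k$ and $\omega_k=\rho_k+e_k+x_k$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\ell_k^2\le\Gamma_k\pi_k/\utau .
\end{equation}

\emph{Dictionaries.} For $s\le\nu\le t$, the matrix $D_i^\nu$ differs from $(P^{\nu:s}D^s)_i$ by at most $\ell_k$. Both $(P^{\nu:s}D^s)_i$ and $\oD^s$ lie in the convex hull of the $D_j^s$. With Lemma~\ref{net}(a), this yields
\begin{equation}\label{Derr}
\|D_i^\nu-\oD^s\|\le C\rho_k,\qquad \delta_{k+1}\le q\delta_k+C\ell_k .
\end{equation}
The first bound also holds for $U_i^\nu$ with $\nu\in J_k$.

\emph{Trackers.} By \eqref{Derr}, $\|g_i^\nu-g_i^s\|\le C(\rho_k+x_k)$ for $s\le\nu\le t$. By \eqref{mean}, $\frac1I\sum_jg_j^s$ lies in the convex hull of the $\Theta_j^s$, and it is within $C\delta_k$ of $G_k/I$. Lemma~\ref{net} therefore gives
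\begin{equation}\label{Terr}
\|I\Theta_i^\nu-G_k\|\le C\omega_k,\qquad e_{k+1}\le qe_k+C(\rho_k+x_k).
\end{equation}
In particular,
\begin{equation}\label{dir}
|\ip{G_k}{d_i^\nu}+p_i^\nu|\le C\omega_k\|d_i^\nu\|\qquad(\nu\in J_k).
\end{equation}

\emph{Disagreement along the gradient.} The scalars $\ip{G_k}{D_i^\nu}$ obey the same mixing recursion as the $D_i^\nu$. By \eqref{dir}, their perturbations in the window sum in absolute value to at most $\pi_k+C\omega_k\ell_k$. We repeat the argument for \eqref{Derr}. Replacing $G_k$ by $G_{k+1}$ at time $t$ costs at most $\|G_{k+1}-G_k\|\delta_{k+1}\le C\omega_k\rho_k$. Hence, for $s\le\nu\le t$,
\begin{equation}\label{herr}
|\ip{G_k}{D_i^\nu-\oD^s}|\le C(h_k+\pi_k+\omega_k\rho_k),\qquad h_{k+1}\le qh_k+C(\pi_k+\omega_k\rho_k).
\end{equation}

\subsection*{Step 3: Descent in the codes}
\begin{lemma}\label{codes}
In every window,
\[
\Psi(\oD^s,X^t)\le\Psi_k-cx_k^2+C\rho_k^2,\qquad \dist\big(0,\partial_X\Psi(\oD^s,X^t)\big)\le C\omega_k .
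\]
\end{lemma}
\begin{IEEEproof}
Fix $i$, and let $\psi=f_i(\oD^s,\cdot)+r$. Consider one update $X\mapsto X^+=X+Y$ of agent $i$ in the window, with dictionary $U$ and coefficient $\tau$. Its optimality condition is
\[
-\nabla_Xf_i(U,X)-\sigma_XU^TUY-\tau Y\in\partial r(X^+).
\]
Together with convexity of $r$ and $\tau\ge\sigma_{\max}(U)^2$, this shows that $f_i(U,\cdot)+r$ decreases by at least $\frac\tau2\|Y\|^2$. By \eqref{Derr}, the gradient of $f_i(\oD^s,\cdot)-f_i(U,\cdot)$ has norm at most $C\rho_k$ on the ball of Step 1. Young's inequality then gives
\begin{equation}\label{one}
\psi(X^+)\le\psi(X)-\tfrac{\utau}4\|Y\|^2+C\rho_k^2,\qquad \dist(0,\partial\psi(X^+))\le C(\|Y\|+\rho_k).
\end{equation}
Apply the second bound to the last update of each agent, for which $\|Y\|\le2x_k$. This proves the second claim.

For the first claim, it suffices to prove
\begin{equation}\label{agent}
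\psi(X_i^t)\le\psi(X_i^s)-c\max_{s\le\nu\le t}\|X_i^\nu-X_i^s\|^2+C\rho_k^2
\end{equation}
and to sum over $i$. If $\mu=0$, this follows by summing \eqref{one} over at most $\bar n$ updates and using Cauchy--Schwarz.

If $\mu>0$, let $X^*$ minimize $\psi$, and put $\mathcal E=\psi-\psi(X^*)$. Strong convexity gives
\[
\mu\|X-X^*\|^2\le\mathcal E(X)\le\dist(0,\partial\psi(X))^2/(4\mu).
\]
By \eqref{one}, $\mathcal E(X^+)\le C(\|Y\|^2+\rho_k^2)$. Substituting this in the first bound of \eqref{one} gives $\mathcal E(X^+)\le q_1\mathcal E(X)+C\rho_k^2$ for a constant $q_1\in(0,1)$. Summing a geometric series, after \emph{any} positive number of updates,
\[
\mathcal E(X_i^\nu)\le q_1\mathcal E(X_i^s)+C\rho_k^2 .
\]
Therefore $\max_\nu\|X_i^\nu-X_i^s\|^2\le C(\mathcal E(X_i^s)+\rho_k^2)$, and $\psi(X_i^t)-\psi(X_i^s)\le-(1-q_1)\mathcal E(X_i^s)+C\rho_k^2$. These two bounds imply \eqref{agent}.
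\end{IEEEproof}

\subsection*{Step 4: A Lyapunov function}
For every $D\in\cD$, smoothness gives
\begin{equation}\label{taylor}
\big|\Psi(D,X^t)-\Psi(\oD^s,X^t)-\ip{G_k}{D-\oD^s}\big|\le C\big(x_k+\|D-\oD^s\|\big)\|D-\oD^s\| .
\end{equation}
Take $D=\oD^t$. By \eqref{mean}, $\|\oD^t-\oD^s\|\le\ell_k$, so \eqref{dir} yields
\begin{equation}\label{Ddesc}
-\pi_k-C\omega_k\ell_k\le\Psi_{k+1}-\Psi(\oD^s,X^t)\le-(\uphi/I)\pi_k+C\omega_k\ell_k .
\end{equation}
Combine this with Lemma~\ref{codes}. Also square the recursions in \eqref{Derr} and \eqref{Terr}, using $(qa+b)^2\le qa^2+b^2/(1-q)$. Together with \eqref{herr}, we have
\begin{equation}\label{four}
\begin{aligned}
\Psi_{k+1}&\le\Psi_k-c(\pi_k+x_k^2)+C\omega_k\rho_k,& h_{k+1}&\le qh_k+C(\pi_k+\omega_k\rho_k),\\
e_{k+1}^2&\le qe_k^2+C(x_k^2+\rho_k^2),& \delta_{k+1}^2&\le q\delta_k^2+C\ell_k^2 .
\end{aligned}
\end{equation}
Choose $b_1>0$ small. Then $\Psi_k+b_1(h_k+e_k^2)$ decreases by at least $c(\pi_k+x_k^2+h_k+e_k^2)-C\omega_k\rho_k$. By Young's inequality, after reducing $c$, the last term can be replaced by $C(\delta_k^2+\ell_k^2)$. Next choose $b_2$ large, and set
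\[
V_k\triangleq\Psi_k+b_1(h_k+e_k^2)+b_2\delta_k^2\ge0 .
\]
Then $V_k-V_{k+1}\ge c(\pi_k+x_k^2+h_k+e_k^2+\delta_k^2)-C\ell_k^2$. By \eqref{cs}, there is $\bar\Gamma\in(0,1]$ such that
\begin{equation}\label{lyap}
\Gamma_k\le\bar\Gamma\quad\Longrightarrow\quad V_k-V_{k+1}\ge c(\pi_k+h_k+\omega_k^2).
\end{equation}
From now on, we consider only indices $k$ beyond which $\Gamma_k\le\bar\Gamma$ always holds. Then $V_k$ decreases to a limit $V^*$. With $v_k\triangleq V_k-V^*$, we have $\omega_k^2\le Cv_k\to0$.

\subsection*{Step 5: A nearly stationary test point}
The averaged iterate need not lie on the active part of the boundary of $\cD$, so its subgradients need not be small. We use a different point.

Suppose $\Gamma_k>0$, and define $R_k\ge0$ by $V_k-V_{k+1}=\Gamma_kR_k^2$. By \eqref{lyap} and $\Gamma_k\le1$,
\begin{equation}\label{R}
\pi_k/\Gamma_k+h_k+\omega_k^2+(V_k-V_{k+1})\le CR_k^2 .
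\end{equation}
Since $\pi_k/\Gamma_k$ is a weighted mean of the $p_i^\nu$, there are $i$ and $\nu\in J_k$ with $\utau\|d_i^\nu\|^2\le p_i^\nu\le CR_k^2$. Set $Z_k\triangleq(\tD_i^\nu,X^t)\in\cK$. We claim that
\begin{equation}\label{test}
\|Z_k-(\oD^s,X^s)\|\le CR_k,\qquad \dist(0,\partial\Psi(Z_k))\le CR_k,\qquad |V_k-\Psi(Z_k)|\le CR_k^2 .
\end{equation}
The first bound follows from \eqref{Derr}. The second follows from \eqref{opt} and \eqref{Terr} for the dictionary, and from Lemma~\ref{codes} for the codes, using the first bound and Lipschitz continuity of $\nabla F$.

For the third bound, consider the chain
\[
V_k,\quad V_{k+1},\quad \Psi_{k+1},\quad \Psi(\oD^s,X^t),\quad \Psi(Z_k).
\]
Consecutive terms differ by at most $CR_k^2$. For the first three differences, use \eqref{R}, \eqref{four} and \eqref{Ddesc}, respectively. For the last, use \eqref{taylor} with $D=\tD_i^\nu$, and note that \eqref{dir} and \eqref{herr} give
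\[
|\ip{G_k}{\tD_i^\nu-\oD^s}|\le|\ip{G_k}{d_i^\nu}|+|\ip{G_k}{D_i^\nu-\oD^s}|\le CR_k^2 .
\]

This already proves (iv). Indeed, \eqref{Derr} and \eqref{test} bound the $j$-th term of the minimum by $CR_j^2$ whenever $\Gamma_j>0$, and $\sum_{j<k}\Gamma_jR_j^2\le V_0\le C$. Here and below, sums involving $R_j$ omit the indices with $\Gamma_j=0$.

\subsection*{Step 6: Convergence of the whole sequence}
We use the nonsmooth \L ojasiewicz inequality \cite[Theorem 3.1]{BDL}. Let $\Psi$ be subanalytic, with closed domain, and continuous on that domain. Then each stationary point $Z^*$ has a neighborhood in the domain on which $|\Psi(Z)-\Psi(Z^*)|^\theta\le C'\dist(0,\partial\Psi(Z))$, for some $\theta<1$ and $C'>0$.

Our $\Psi$ is semialgebraic and meets these conditions. The stationary points in $\cK$ with value $V^*$ form a compact set, which we cover by finitely many such neighborhoods. Since $\cK$ is compact and $\partial\Psi$ has a closed graph, there are $\zeta\in(0,1]$ and $\theta\in[\frac12,1)$ such that
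\begin{equation}\label{loj}
|\Psi(Z)-V^*|^\theta\le C'\dist(0,\partial\Psi(Z))
\end{equation}
for all $Z\in\cK$ with $|\Psi(Z)-V^*|\le\zeta$ and $\dist(0,\partial\Psi(Z))\le\zeta$.

For all large $k$ with $\Gamma_k>0$, it follows that
\begin{equation}\label{KL}
v_k^\theta\le C'R_k .
\end{equation}
Indeed, if $R_k$ is below a small fixed constant, then \eqref{test} allows us to apply \eqref{loj} at $Z_k$. This gives $v_k^\theta\le C'R_k+CR_k^{2\theta}\le C'R_k$. Otherwise \eqref{KL} follows from $v_k\le1$.

If $v_k>0$, concavity and \eqref{KL} give
\[
v_k^{1-\theta}-v_{k+1}^{1-\theta}\ge(1-\theta)v_k^{-\theta}\Gamma_kR_k^2\ge c'\Gamma_kR_k .
\]
If $v_k=0$, then $R_k=0$ and the outer inequality is trivial. Moreover, $\ell_k\le C\Gamma_kR_k$ by \eqref{cs} and \eqref{R}, and $\ell_k=0$ when $\Gamma_k=0$. Hence, for large $k$,
\begin{equation}\label{len}
\sum_{j\ge k}\ell_j\le C\sum_{j\ge k}\Gamma_jR_j\le C'v_k^{1-\theta}.
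\end{equation}

\emph{Proof of (i).} By \eqref{mean} and \eqref{len}, $\oD^\nu$ converges to some $D^\infty$. Since $\omega_k\le Cv_k^{1/2}\le Cv_k^{1-\theta}$ for large $k$, \eqref{Derr} gives
\begin{equation}\label{tail}
\|D_i^\nu-D^\infty\|\le C'v_k^{1-\theta}\qquad(\nu\in J_k).
\end{equation}
Next, Lemma~\ref{gini} gives
\[
\kappa\sum_i\|D_i^{\nu+1}-U_i^\nu\|\le[U^\nu]_\nu-[D^{\nu+1}]_{\nu+1}\le[D^\nu]_\nu-[D^{\nu+1}]_{\nu+1}+I^2\sum_i\gamma_i^\nu\|d_i^\nu\| .
\]
Summing over $\nu$ and using $\sum_j\ell_j<\infty$ shows that each $D_i^\nu$ has finite length.

Since $\sum_k\Gamma_kR_k^2<\infty$ and $\sum_k\Gamma_k=\infty$, we have $R_k\to0$ along a subsequence. Along a further subsequence, $X^{t_k}$ converges to some $X^\infty$. By \eqref{test}, $Z_k\to(D^\infty,X^\infty)$ along it, and this point is stationary.

\emph{Proof of (ii).} Suppose $\mu>0$. Then $\Psi(D^\infty,\cdot)$ is strongly convex, with minimizer $X^\infty$. By Lemma~\ref{codes} and \eqref{tail}, it has a subgradient of norm at most $C'v_k^{1-\theta}$ at $X^{t_{k+1}}$. Since $x_k\le C'v_k^{1-\theta}$, we obtain $\|X^\nu-X^\infty\|\le C'v_k^{1-\theta}$ for $\nu\in J_k$.

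Suppose instead that $\liminf_k\Gamma_k>0$. Then $x_j\le CR_j\le C'\Gamma_jR_j$ for large $j$, and \eqref{len} gives the same bound.

\emph{Proof of (iii).} By \eqref{KL}, $v_k-v_{k+1}\ge c'\Gamma_kv_k^{2\theta}$ for all large $k$. This is trivial when $\Gamma_k=0$. If some $v_k$ vanishes, there is nothing left to prove. Otherwise, for $\theta=\frac12$ we get $v_{k+1}\le e^{-c'\Gamma_k}v_k$. For $\theta>\frac12$, convexity gives
\[
v_{k+1}^{1-2\theta}-v_k^{1-2\theta}\ge(2\theta-1)v_k^{-2\theta}(v_k-v_{k+1})\ge c'\Gamma_k .
\]
Thus $v_k=O(e^{-c'T_{t_k}})$ or $v_k=O(T_{t_k}^{-1/(2\theta-1)})$, respectively. Insert these bounds in \eqref{tail} and in the bound on the codes, and use $T_\nu\le T_{t_k}+1$ for $\nu\in J_k$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{paced}}
We show that \eqref{rule} creates windows to which Theorem~\ref{main} applies. Define
\[
u^\nu=y^\nu-m_1^\nu\one,\qquad \hat u^\nu=u^\nu+\chi^\nu\big((I/\phi_1^\nu)\mathbf e_1-\one\big).
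\]
Then $u^0=0$, $u^{\nu+1}=P^\nu\hat u^\nu$, and $\sum_i\phi_i^\nu u_i^\nu=\sum_i\phi_i^\nu\hat u_i^\nu=0$.

\subsection*{Step 1: The counters stay close}
Agent $1$ is active exactly when $u_1^\nu\le I$. By induction, all entries of $u^\nu$ and $\hat u^\nu$ are at most $2I/\uphi$. Since their weighted sums vanish,
\[
|u_i^\nu|\le H,\qquad|\hat u_i^\nu|\le H,\qquad H\triangleq2I^2/\uphi^2 .
\]
Agent $i\ne1$ is active exactly when $u_i^\nu\ge m_i^\nu-m_1^\nu$. So the difference $m_i-m_1$ cannot increase while it exceeds $H$, and it cannot decrease while it is at most $-H$. It changes by at most one per slot. Hence
\begin{equation}\label{lag}
|m_i^\nu-m_1^\nu|\le H+1 .
\end{equation}

\subsection*{Step 2: Agent 1 keeps moving}
Take any $\eta$-windows, and suppose that agent $1$ is idle during $j$ consecutive ones. By Lemma~\ref{net}(a), at the next slot
\[
u_1\le\diam u\le\uphi^{-2}I^2Hq^j .
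\]
Choose $j_0$ so that the right side is at most $I$ for $j=j_0-1$. Then agent $1$ is active at least once in any $j_0$ consecutive windows. This proves the last claim of the theorem, and shows that $m_1^\nu\to\infty$.

\subsection*{Step 3: Activity forces flow}
Let $n_0=\lceil3IH/\uphi\rceil$, and let $t_k$ be the first slot with $m_1^{t_k}=kn_0$. Take a cut $\cA$. Passing to its complement if necessary, assume $1\notin\cA$. The quantity $\Sigma^\nu=\sum_{i\in\cA}\phi_i^\nu u_i^\nu$ satisfies $|\Sigma^\nu|\le IH$. By column stochasticity,
\[
\Sigma^{\nu+1}=\Sigma^\nu-\chi^\nu\sum_{i\in\cA}\phi_i^\nu+\sum_{i\in\cA,\,j\notin\cA}\big(w_{ij}^\nu\phi_j^\nu\hat u_j^\nu-w_{ji}^\nu\phi_i^\nu\hat u_i^\nu\big)
\le\Sigma^\nu-\uphi\chi^\nu+IH\fl^\nu(\cA).
\]
Summing over $J_k$ gives $3IH\le n_0\uphi\le2IH+IH\sum_{\nu\in J_k}\fl^\nu(\cA)$. Thus the $J_k$ are $1$-windows.

\subsection*{Step 4: Conclusion}
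By \eqref{lag}, the number of slots of $J_k$ in which a given agent is active differs from $n_0$ by at most $2H+2<n_0$. Hence (C3) holds with $\bar n=2n_0$, and
\[
\sum_{m=kn_0}^{(k+1)n_0-1}a_m\ \le\ \Gamma_k\ \le\ 2In_0\sup_{m\ge kn_0-H-1}a_m .
\]
Let $\bar\Gamma$ be the threshold of Theorem~\ref{main} for $\eta=1$ and $\bar n=2n_0$, and set $\bar a=\bar\Gamma/(2In_0)$. Then (C1) holds, and $\Gamma_k\le\bar\Gamma$ for all large $k$. Also $\inf_k\Gamma_k>0$ if $\inf_ma_m>0$. Theorem~\ref{main} now gives all the remaining claims. \hfill$\blacksquare$

\end{document}
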